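\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{On the existence of consistent A/B tests with shared finite inventory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two versions of a website sell from a common stock, which is not replenished, to a time-homogeneous Poisson stream of $n$ expected visitors. We ask whether the sales record of one such season can reveal which version would perform better on its own. We allow any number of goods, any stock levels, and unknown rules of substitution and ranking, subject to a known bound $\Lambda$ on the \emph{load}. The load is essentially the expected number of visitors whose behavior depends on a given scarce good, each weighted exponentially in the number of scarce goods she depends on.

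Under the customary fixed traffic split no test is uniformly consistent, even for bounded load. Nevertheless, a uniformly consistent test exists. It alternates the versions and extrapolates the sales backwards in time. It keeps its level, detects differences of size $n^{-c/\log\log n}$ for bounded load, and remains consistent for $\Lambda\le c\log\log n$. The order of this threshold is sharp: for $\Lambda\ge C\log\log n$ no assignment of visitors to versions, adaptive or not, admits a uniformly consistent test. If each visitor depends on at most one scarce good and accepts partial delivery, the threshold has order $\log n$. In that case, for fixed $\Lambda\ge10$, the smallest detectable difference is $n^{-1/2}\exp(\Theta(\log n/\log\log n))$, and it is attained by a schedule built from a Cantor set.
\end{abstract}

\maketitle

\section{Introduction}

An A/B test is meant to tell the owner of a website which of two versions would sell more if it were shown to everybody. When both versions draw on one finite stock, a sale in either group changes what later visitors in both groups can buy. Bohle, Marynych and Meiners \cite{BMM} proved that the chi-squared test can then have an arbitrarily high false-positive rate. They set aside randomization over goods as unrealistic, because it narrows the customer's choice, and they left the construction of valid tests to future work.

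Behind their question lies a more basic one. The stock follows a single trajectory, and this is not the trajectory of either version used alone. Sold goods do not come back, so the effect of past assignments never fades. The sales record does not show what a visitor would have bought from a different stock. It is therefore unclear whether the record contains the answer at all. We study this question for a catalogue of many scarce goods, such as individual rooms or second-hand items. The following example will accompany us.

\begin{example}[Single copies, take 1]\label{ex:1}
A website expects $n$ visitors in a season and has $n/5$ goods, one copy of each. Requests arrive in independent Poisson streams, and a visitor whose good is gone leaves. Used alone, Algorithm~0 generates on average $a=\log\frac32$ requests for every good. Algorithm~1 promotes half of the goods. It generates $b=\log3$ requests for each of these and none for the others. The two conversion rates are equal:
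\[
\tfrac15(1-e^{-a})=\tfrac1{15}=\tfrac1{10}(1-e^{-b}).
\]
Now let a fair coin choose the algorithm for each visitor. As $n\to\infty$, the conversion rate in group~1 tends to
\[
\tfrac15\,\tfrac{b}{a+b}\big(1-e^{-(a+b)/2}\big)\approx7.72\%,
\]
and the corresponding limit in group~0 is about $6.52\%$. The chi-squared test rejects a true hypothesis with probability tending to one.
\end{example}

We work in a nonparametric model with time-homogeneous visitors. The experimenter decides only which version each visitor sees, and observes only purchases. The difficulty is governed by the load $\Lambda$, a weighted measure of the demand per scarce good defined in (A4) below. Our findings are as follows.
\begin{itemize}
\item The fixed traffic split cannot be repaired by any choice of statistic, even when $\Lambda=10$ (Theorem~\ref{thm:split}).
\item With a time-varying assignment, uniformly consistent tests exist if $\Lambda\le c\log\log n$. If $\Lambda\ge C\log\log n$, they exist for no assignment rule (Theorem~\ref{thm:main} and Corollary~\ref{cor:threshold}). This is the main result.
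\item If each visitor depends on at most one scarce good and accepts partial delivery, the threshold has order $\log n$. For $10\le\Lambda=o(\log n)$ the smallest detectable difference is then $n^{-1/2+o(1)}$, almost as with unlimited stock (Theorem~\ref{thm:simple}).
\end{itemize}

Much is known about the bias that shared inventory causes. Johari, Li, Liskovich and Weintraub \cite{JLLW} related it to the balance of supply and demand. The model of Johari and Murthy \cite{JM} is the closest to ours, with sequential booking, general preferences and no replenishment. They give conditions under which randomizing the short side removes the first-order bias in a strongly imbalanced market. In a Markovian model with replenishment, the usual test keeps its level if the treatment is known to shift all booking probabilities in one direction \cite{JLMW}. The estimators of \cite{CS,CCM,FLPZ,JPX} reduce the bias, but in general do not remove it. The guarantees for alternating (switchback) designs in \cite{BSZ,HW} require finite carryover or mixing, and both fail for a stock that is never replenished. Dividing each resource between the groups \cite{LMK} is not possible for single copies. We know of no earlier uniformly consistent test based on sales and visitor assignment alone when supply and demand are comparable and the choice model is unknown.

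Several of our ideas have ancestors elsewhere. In control theory, one suitable input can distinguish analytic systems from noiseless output \cite{Su,SW,BHOT}, while constant inputs need not suffice \cite{SWM}. Our positive results may be read as quantitative versions of this principle, with noise and with bounds independent of the dimension. Extrapolation in sample size, including the Euler transformation that we use, goes back to the unseen-species problem \cite{GT,ET}; see \cite{RVZ} for several populations. Polynomial extrapolation was applied to static network interference in \cite{CEY}, and the cost of analytic continuation from noisy values is analyzed in \cite{DT,Tr}. The Cantor schedule was suggested by the non-pluripolar curve of Diederich and Forn\ae ss \cite{DF}.

\section{Model assumptions}\label{sec:model}

We fix $\kappa\in(0,1]$ and a significance level $\alpha\in(0,\frac14]$. Unless stated otherwise, $c$, $C$ and $n_0$ denote positive constants that depend at most on $\kappa$ and $\alpha$ and may change from line to line.

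\subsection{A model with many scarce goods}

A \emph{market} is specified by the following assumptions.
\begin{itemize}
\item[(A1)] There is a finite set $J$ of scarce goods with initial stock $x^\circ\in\N^J$. The stock takes values in $\cX=\prod_{j\in J}\{0,\dots,x_j^\circ\}$.
\item[(A2)] A visitor \emph{type} is a triple $\sigma=(D_\sigma,T_\sigma,r_\sigma)$ with $D_\sigma\subseteq J$, $T_\sigma:\cX\to\cX$ and $r_\sigma:\cX\to[0,1]$. We require that $T_\sigma x\le x$, with equality in the coordinates outside $D_\sigma$. The \emph{basket} $x-T_\sigma x$ and the \emph{reward} $r_\sigma(x)$ depend only on the coordinates of $x$ in $D_\sigma$.
\item[(A3)] Visitors arrive in a Poisson process of rate $n$ on $[0,1]$. A visitor who is shown version $i\in\{0,1\}$ draws her type $\sigma$ from a finitely supported law $\pi_i$, independently of the past. If she finds the stock $x$, she leaves the stock $T_\sigma x$ and yields the reward $r_\sigma(x)$.
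\item[(A4)] The \emph{load} is at most $\Lambda\ge1$. That is, for $i=0,1$,
\[
\max_{j\in J}\ n\!\!\sum_{\sigma:\,j\in D_\sigma}\!\!\pi_i(\sigma)e^{\kappa|D_\sigma|}\le\Lambda
\qquad\text{and}\qquad
\sum_\sigma\pi_i(\sigma)e^{\kappa|D_\sigma|}\le\Lambda .
\]
\end{itemize}

Goods in unlimited supply are not part of $J$. They enter only through the reward, which may be the indicator of a purchase or a normalized revenue. The set $D_\sigma$ consists of the scarce goods whose stock can affect the visitor. Within this set, (A2) permits substitution, bundles, customers who refuse partial delivery, and rankings or prices that react to the stock. No relation between $\pi_0$ and $\pi_1$ is assumed. If the sets $D_\sigma$ have bounded size, then (A4) amounts to a bound on the expected number of visitors affected by any one scarce good.

We write $\cM_n(\Lambda)$ for the class of markets satisfying (A1) through (A4). A market is \emph{simple} if every type has $|D_\sigma|\le1$ and, when $D_\sigma=\{j\}$, replaces $x_j$ by $\max(x_j-k_\sigma,0)$ for some integer $k_\sigma\ge0$. The reward may still be any function of $x_j$, so a disappointed visitor may turn to a good in unlimited supply. The simple markets in $\cM_n(\Lambda)$ form the class $\cS_n(\Lambda)$.

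In \cite{BMM} the scarce products are pooled into one good, which a positive fraction of all visitors want. That market has load of order $n$, and our positive results do not apply to it. Here the products are kept apart. There may be of order $n$ of them, in which case stock-outs affect the conversion rate to first order.

\begin{example}[Single copies, take 2]\label{ex:2}
The market of Example~\ref{ex:1} is simple, with load at most $e\log3<3$.

Logit substitution also fits the model. Let $u_0+\sum_{j\in J}u_j=1$. A visitor draws independent labels from this law until the label $0$ appears, and buys the first drawn good that is in stock. She then buys an available good $j$ with probability $u_j/(u_0+\sum_{k:x_k>0}u_k)$. If $\varrho=(1-u_0)e^\kappa<1$, the two expressions in (A4) are at most
\[
\frac{e^\kappa\,n\max_ju_j}{(1-\varrho)^2}\qquad\text{and}\qquad\frac1{1-\varrho}.
\]
Thus the load is bounded, for a suitable $\kappa$, if $u_0$ is bounded below and $\max_ju_j=O(1/n)$. The same holds for mixtures of such models, because (A4) is convex in $\pi_i$.
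\end{example}

\subsection{Designs and tests}

The \emph{record} lists the arrival time, version, basket and reward of each visitor. Types are not observed. A \emph{design} chooses the version for each visitor from her arrival time, the record so far and independent randomness. It cannot hide or reserve goods. Designs and tests may depend on $n,\Lambda,\kappa,\alpha,J$ and $x^\circ$, but not on $\pi_0,\pi_1$. We single out two kinds of design.
\begin{itemize}
\item The \emph{fixed split} shows version~1 to each visitor independently with probability $p\in(0,1)$.
\item A \emph{schedule} prescribes the version as a deterministic step function of time. The \emph{alternating design} with block length $\delta$ is the schedule that shows version~0 when $\lfloor t/\delta\rfloor$ is even and version~1 otherwise.
\end{itemize}

Let $X_t$ be the stock at time $t$, and let $R(t)$ be the total reward up to time $t$. Write $\E_i$ for the expectation when every visitor sees version $i$. The quantities of interest are
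\[
\theta_i=\tfrac1n\E_i[R(1)]\qquad\text{and}\qquad\Delta=\theta_1-\theta_0 .
\]
For a class $\cC$ of markets and a design $\fD$, let $\eps(\cC,\fD)$ be the infimum of all $\eps>0$ with the following property. There is a test which, for every market in $\cC$, rejects with probability at most $\alpha$ if $\Delta=0$ and with probability at least $1-\alpha$ if $|\Delta|\ge\eps$. The \emph{smallest detectable difference} is
\[
\eps(\cC)=\inf_{\fD}\eps(\cC,\fD).
\]
We speak of \emph{uniform consistency} when the detectable difference tends to zero as $n\to\infty$.

Suppose that an estimator satisfies $\E[(\widehat\Delta-\Delta)^2]\le\rho^2$ throughout $\cC$. By Markov's inequality, the rule
\begin{equation}\label{eq:test}
\text{reject if and only if}\quad|\widehat\Delta|>\rho/\sqrt\alpha
\end{equation}
has level $\alpha$, and it has power at least $1-\alpha$ when $|\Delta|\ge2\rho/\sqrt\alpha$. Also, $\widehat\Delta\pm\rho/\sqrt\alpha$ is a confidence interval for $\Delta$ with coverage at least $1-\alpha$.

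\section{Testing for the better version}

\subsection{The fixed split}

The failure in Example~\ref{ex:1} might be blamed on the chi-squared statistic. In general, however, the fixed split does not collect the necessary information.

\begin{theorem}\label{thm:split}
Let $p\in(0,1)$ and $n\ge n_0$. There are two markets in $\cM_n(10)$ on the same goods, with one copy of each good and $|D_\sigma|\le2$ for all types, such that $\Delta=0$ in the first, $|\Delta|\ge c$ in the second, and the laws of the record under the fixed split are within total variation distance $Cn^{-1/2}$. Hence every test of level $\alpha$ on $\cM_n(10)$ has power at most $\alpha+Cn^{-1/2}$ in the second market.

Moreover, every fixed split $\fD$ satisfies $\eps(\cS_n(10),\fD)\ge c$.
\end{theorem}

\subsection{A consistent test and the threshold for its existence}

\begin{theorem}\label{thm:main}
Let $n\ge n_0$.
\begin{itemize}
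\item[(a)] For every $\Lambda\ge1$ there are an alternating design and an explicit estimator $\widehat\Delta$, which uses only the values of $R$ at finitely many fixed times, such that
\begin{equation}\label{eq:upper}
\big(\E[(\widehat\Delta-\Delta)^2]\big)^{1/2}\le14\exp\Big(-e^{-14\Lambda/\kappa}\,\frac{\log n}{\log\log n}\Big)
\end{equation}
for every market in $\cM_n(\Lambda)$. In particular, $\eps(\cM_n(\Lambda))$ is at most $2/\sqrt\alpha$ times the right-hand side.
\item[(b)] There is an absolute constant $\Lambda_0$ such that, for every $\Lambda\ge\Lambda_0$,
\[
\eps(\cM_n(\Lambda))\ge c\exp\big(-e^{-c\Lambda}\log n\big).
\]
\end{itemize}
\end{theorem}

Since $n_0$ does not depend on $\Lambda$, the load may grow with $n$. This gives the following dichotomy at once.

\begin{corollary}\label{cor:threshold}
If $1\le\Lambda_n\le\frac\kappa{15}\log\log n$, then $\eps(\cM_n(\Lambda_n))\to0$. There is a constant $C$ such that $\Lambda_n\ge C\log\log n$ implies $\liminf_n\eps(\cM_n(\Lambda_n))>0$.
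\end{corollary}

Here is the idea of part (a). Consider the expected sales in a short window just after the end of the $k$th full period, as a function of $k$. This function has very small high-order differences, so it can be extrapolated to $k=0$. The result is the sales of version~0 on a fresh stock. Now do the same for a window just \emph{before} the end of the $k$th period. The result is the sales of version~1 on a fresh stock, run for a short \emph{negative} time. The influence of version~0 has disappeared from this quantity, although the market itself forgets nothing. Both sales curves are analytic in time and can be continued to the end of the season.

The procedure depends on $\Lambda$ and $\kappa$ only through $\lambda=2\Lambda/\kappa$. If they are fixed but unknown, one may take $\lambda=\log\log\log n$. For all sufficiently large $n$ the resulting test has level $\alpha$ and detects differences of size $\exp(-(\log n)^{1-o(1)})$.

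No other choice of block length or statistic removes the factor $\log\log n$ in \eqref{eq:upper}.

\begin{theorem}\label{thm:alt}
For $n\ge n_0$, every alternating design $\fD$ satisfies $\eps(\cM_n(10),\fD)\ge n^{-C/\log\log n}$. Hence, for fixed $\Lambda\ge10$, the best detectable difference among alternating designs is $n^{-\Theta(1/\log\log n)}$, with constants that may depend on $\Lambda$.
\end{theorem}

\subsection{Simple markets and the Cantor schedule}

In a simple market, the law of the stock under a schedule depends only on the \emph{exposure} $(y_0,y_1)$, where $y_i$ is the time for which version $i$ has been shown so far. A schedule is thus an increasing path in the plane.

\begin{example}[Single copies, take 3]
In Example~\ref{ex:1}, a visitor who sees Algorithm~1 at exposure $(y_0,y_1)$ buys with probability $\frac b{10}e^{-ay_0-by_1}$. The rate $\theta_1$ is the average of this function over $\{0\}\times[0,1]$. The fair coin reveals the function only on the diagonal.
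\end{example}

To recover an unknown function of two variables one would like to observe it on a grid. An increasing path cannot visit a rectangular grid, but it can visit a sheared product of Cantor sets. For $m\in\N$ put $h=5^{-m}/2$ and
\[
\cK_m=\Big\{\sum_{l=1}^m\xi_l5^{-l}:\xi_l\in\{0,1\}\Big\},\qquad
y(u,v)=\Big(h+\frac{2u+v}2,\ \frac{3u+v}2\Big),\quad u,v\in\cK_m .
\]
The digit pairs $(0,0),(0,1),(1,0),(1,1)$ of $(u,v)$ give the base-$5$ digits $0,1,2,3$ of $2u+v$ and $0,1,3,4$ of $3u+v$. Both coordinates therefore put the $4^m$ points $y(u,v)$ in the same order, and consecutive points differ by at least $h$ in each coordinate.

The \emph{Cantor schedule} shows version~0 until it reaches the first point $(h,0)$. It passes from each point to the next by showing version~1 and then version~0. It reaches the last point at time $\frac78-\frac34h$ and shows version~1 from then on.

Let $d_n$ be the smallest integer $d\ge\Lambda$ with $(d/\Lambda)^d\ge n$.

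\begin{theorem}\label{thm:simple}
For $n\ge n_0$ and $\Lambda\ge10$,
\[
c\min\big\{1,\ n^{-1/2}e^{cd_n}\big\}\le\eps(\cS_n(\Lambda))\le n^{-1/2}e^{Cd_n}.
\]
The upper bound is attained by the Cantor schedule with $6d_n\le2^m<12d_n$.
\end{theorem}

For fixed $\Lambda\ge10$ we have $d_n\sim\log n/\log\log n$, so that
\[
\eps(\cS_n(\Lambda))=n^{-1/2}\exp\big(\Theta(\log n/\log\log n)\big).
\]
Further, $d_n=o(\log n)$ if and only if $\Lambda=o(\log n)$, so this is exactly the range in which the rate is $n^{-1/2+o(1)}$. For $\Lambda\ge C\log n$ uniform consistency is impossible. By Theorem~\ref{thm:main}(b), general markets with fixed $\Lambda\ge\Lambda_0$ are harder than simple ones by a power of $n$.

\section{Proofs}

We write $\|\cdot\|$ for the supremum norm on $\cX$ and put $\lambda=2\Lambda/\kappa\ge2$. The generator and the mean reward of version $i$ are
\[
L_if=n\sum_\sigma\pi_i(\sigma)(f\circ T_\sigma-f),\qquad g_i=\sum_\sigma\pi_i(\sigma)r_\sigma .
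\]
Since $\cX$ is finite, $e^{zL_i}$ is defined for all complex $z$. It is a contraction for real $z\ge0$. If a schedule shows the versions $i_1,\dots,i_k$ in this order for the durations $t_1,\dots,t_k$, then $\E f(X_{t_1+\dots+t_k})=(e^{t_1L_{i_1}}\cdots e^{t_kL_{i_k}}f)(x^\circ)$.

\subsection{Two estimates that do not depend on the number of goods}

The next two lemmas adapt classical arguments for spin systems; compare \cite{Ro} and \cite[Chapter~I]{Li}.

\begin{lemma}\label{lem:words}
For all $k\ge0$ and $i,i_1,\dots,i_k\in\{0,1\}$ we have $\|L_{i_1}\cdots L_{i_k}g_i\|\le\Lambda\,k!\,\lambda^k$.
\end{lemma}

\begin{proof}
Let $\|f\|_a$ be the infimum of $\sum_{S\subseteq J}e^{a|S|}\|f_S\|$ over all decompositions $f=\sum_Sf_S$ in which $f_S$ depends only on the coordinates in $S$. Then $\|f\|\le\|f\|_0$, and $\|g_i\|_\kappa\le\Lambda$ by (A4).

The function $f_S\circ T_\sigma-f_S$ vanishes unless $D_\sigma$ meets $S$. It depends only on the coordinates in $S\cup D_\sigma$, and its norm is at most $2\|f_S\|$. For $0\le b<a\le\kappa$, assumption (A4) and the inequality $se^{-(a-b)s}\le1/(e(a-b))$ give
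\[
\|L_if\|_b\le2\Lambda\sum_S|S|e^{b|S|}\|f_S\|\le\frac{2\Lambda}{e(a-b)}\sum_Se^{a|S|}\|f_S\| .
\]
Take the infimum and apply this $k$ times with $a-b=\kappa/k$. The resulting bound is $\Lambda(\lambda k/e)^k\le\Lambda k!\lambda^k$.
\end{proof}

\begin{lemma}\label{lem:var}
Under every schedule, $\Var R(t)\le e^{2\lambda}n$ for all $t\in[0,1]$.
\end{lemma}

\begin{proof}
Let $i(u)$ be the version shown at time $u$. For $s\le t$ put $v_s(x)=\E[R(t)-R(s)\mid X_s=x]$. Let $b(s)$ be the maximum of $|v_s(x)-v_s(x')|$ over all $x,x'\in\cX$ that differ in at most one coordinate.

Start two copies at time $s$ from states that differ only at $j$, and give them the same visitors. Until a visitor with $j\in D_\sigma$ arrives, they earn the same rewards and differ only at $j$. That visitor changes the difference of the rewards by at most $1$, and afterwards the states differ only within $D_\sigma$. Therefore
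\[
b(s)\le\int_s^t\max_j\,n\!\!\sum_{\sigma:\,j\in D_\sigma}\!\!\pi_{i(u)}(\sigma)\big(1+|D_\sigma|b(u)\big)\,du\le\frac\Lambda\kappa\int_s^t(1+b(u))\,du .
\]
Gronwall's inequality gives $1+b\le e^{\lambda/2}$.

When a visitor of type $\sigma$ arrives, the martingale $R(s)+v_s(X_s)$ jumps by at most $1+|D_\sigma|b(s)\le(1+|D_\sigma|)e^{\lambda/2}$. It has finite variation, so its variance at time $t$ is the expected sum of its squared jumps. Since $(1+k)^2\le4\kappa^{-2}e^{\kappa k}$, we obtain $\Var R(t)\le4\kappa^{-2}\Lambda e^\lambda n\le\lambda^2e^\lambda n\le e^{2\lambda}n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}

Define the entire functions
\[
F_i(z)=(e^{zL_i}g_i)(x^\circ),\qquad G_i(z)=\int_0^zF_i(w)\,dw ,
\]
so that $\theta_i=G_i(1)$. We use the alternating design with
\[
d=\lceil\tfrac16\log_2n\rceil,\qquad\delta=\frac1{16\lambda d}.
\]
Put $I_0=[0,\delta]$ and $I_1=[-\delta,0]$. For $|s|\le\delta$ let
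\begin{equation}\label{eq:Ghat}
\widehat G(s)=\frac1n\sum_{k=1}^d(-1)^{k-1}\binom dk\big(R(2k\delta+s)-R(2k\delta)\big).
\end{equation}
All times in this formula lie in $[0,1]$, because $(2d+1)\delta\lambda\le\frac3{16}$.

\begin{lemma}\label{lem:back}
For $i=0,1$ and $s\in I_i$ we have $\big(\E[(\widehat G(s)-G_i(s))^2]\big)^{1/2}\le5e^\lambda n^{-1/3}$.
\end{lemma}

\begin{proof}
Let $U=e^{\delta L_0}e^{\delta L_1}$. For $1\le k\le d$ and $u$ in the interior of $I_i$, a visitor at time $2k\delta+u$ sees version $i$ and has expected reward $(U^ke^{uL_i}g_i)(x^\circ)$. For $i=1$ this follows from
\[
U^{k-1}e^{\delta L_0}e^{(\delta+u)L_1}=U^ke^{uL_1}.
\]
Since $\sum_{k=1}^d(-1)^{k-1}\binom dkU^k=\mathrm{Id}-(\mathrm{Id}-U)^d$, we get
\begin{equation}\label{eq:bias}
\E\widehat G(s)=G_i(s)-\int_0^s\big((\mathrm{Id}-U)^de^{uL_i}g_i\big)(x^\circ)\,du .
\end{equation}

Expand $(\mathrm{Id}-U)^de^{uL_i}$ as a series of words in $L_0,L_1$. The absolute values of the coefficients of the words of length $k$ add up to at most $a_k$, where $\sum_ka_kw^k=(e^{2\delta w}-1)^de^{\delta w}$. We use Lemma~\ref{lem:words}, the formula $k!=\int_0^\infty w^ke^{-w}dw$, the inequality $e^y-1\le ye^y$ and the bound $(2d+1)\delta\lambda\le\frac12$. They give
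\begin{align*}
\|(\mathrm{Id}-U)^de^{uL_i}g_i\|
&\le\Lambda\int_0^\infty(e^{2\delta\lambda w}-1)^de^{\delta\lambda w}e^{-w}\,dw\\
&\le\Lambda(2\delta\lambda)^d\int_0^\infty w^de^{-w/2}\,dw
=2\Lambda(4\delta\lambda)^dd!\le2\Lambda4^{-d}.
\end{align*}
So the bias in \eqref{eq:bias} is at most $2\Lambda\delta4^{-d}\le n^{-1/3}$. By Lemma~\ref{lem:var} and Minkowski's inequality, the standard deviation of $\widehat G(s)$ is at most $2^{d+1}e^\lambda n^{-1/2}\le4e^\lambda n^{-1/3}$.
\end{proof}

It remains to continue $G_i$ from $I_i$ to the point $1$. For real $t\ge0$ and $|w|\le1/(2\lambda)$, Lemma~\ref{lem:words} gives
\[
|F_i(t+w)|\le\|e^{wL_i}g_i\|\le\Lambda\sum_k(\lambda|w|)^k\le2\Lambda .
\]
Put $z(\zeta)=-\log(1-\zeta)/(4\lambda)$. On the unit disc we have $\operatorname{Re}z>-(\log2)/(4\lambda)$ and $|\operatorname{Im}z|<\pi/(8\lambda)$, so $z(\zeta)$ lies within $1/(2\lambda)$ of $[0,\infty)$. By Cauchy's estimate, the Taylor coefficients of $F_i\circ z$ have modulus at most $2\Lambda$. The function $H_i=G_i\circ z$ satisfies
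\[
H_i(0)=0,\qquad H_i'(\zeta)=\frac{F_i(z(\zeta))}{4\lambda(1-\zeta)} .
\]
Hence all its Taylor coefficients have modulus at most $\Lambda/(2\lambda)\le1$. Moreover, $\theta_i=H_i(\zeta_*)$ with $\zeta_*=1-e^{-4\lambda}>\frac12$.

Let
\[
\omega=\frac1{8d},\qquad m=\Big\lfloor\frac{\log n}{6\log(90d)}\Big\rfloor,\qquad\zeta_{i,l}=(-1)^i\,\frac{l\omega}m\quad(1\le l\le m).
\]
For $n$ larger than an absolute constant, $\log n/(7\log\log n)\le m\le d$. Also $z(\zeta_{i,l})\in I_i$, because $|z(\zeta)|\le2|\zeta|/(4\lambda)\le\delta$ for real $|\zeta|\le\omega$. We define
\begin{equation}\label{eq:est}
\widehat\theta_i=\sum_{l=1}^mw_{i,l}\,\widehat G\big(z(\zeta_{i,l})\big),\qquad
w_{i,l}=\prod_{k\ne l}\frac{\zeta_*-\zeta_{i,k}}{\zeta_{i,l}-\zeta_{i,k}},
\end{equation}
and we let $\widehat\Delta$ be $\widehat\theta_1-\widehat\theta_0$ truncated to $[-1,1]$.

The Lagrange weights satisfy
\[
\sum_l|w_{i,l}|\le\sum_{l=1}^m\frac{(2m/\omega)^{m-1}}{(l-1)!\,(m-l)!}=\frac{(4m/\omega)^{m-1}}{(m-1)!}\le\Big(\frac{4e}\omega\Big)^m\le(90d)^m\le n^{1/6}.
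\]
The interpolation error $H_i(\zeta_*)-\sum_lw_{i,l}H_i(\zeta_{i,l})$ equals $\prod_l(\zeta_*-\zeta_{i,l})$ times the divided difference of $H_i$ at the $m+1$ points $\zeta_{i,1},\dots,\zeta_{i,m},\zeta_*$. The divided difference of $\zeta^k$ is the complete homogeneous symmetric polynomial of degree $k-m$ in these points. Summing over $k$, we see that the divided difference of $H_i$ has modulus at most $(1-\zeta_*)^{-1}(1-\omega)^{-m}$. The interpolation error is therefore at most
\[
e^{4\lambda}\Big(\frac{\zeta_*+\omega}{1-\omega}\Big)^m\le e^{4\lambda}\zeta_*^m\,e^{4\omega m}\le2e^{4\lambda-\mu},\qquad\text{where }\mu=me^{-4\lambda}.
\]

By Lemma~\ref{lem:back}, the root mean squared error of $\widehat\theta_i$ is at most
\[
5e^\lambda n^{-1/6}+2e^{4\lambda-\mu}\le7e^{4\lambda-\mu}.
\]
That of $\widehat\Delta$ is thus at most $\min\{2,14e^{4\lambda-\mu}\}$. Treating $\mu\ge8\lambda$ and $\mu<8\lambda$ separately, we bound this minimum by $14e^{-\mu/(8\lambda)}$. Finally, $56\lambda\le e^{3\lambda}$ for $\lambda\ge2$, so $\mu/(8\lambda)\ge e^{-7\lambda}\log n/\log\log n$. This is \eqref{eq:upper}, and the test is given by \eqref{eq:test}.\qed

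\subsection{The upper bound in Theorem \ref{thm:simple}}

In a simple market the maps $T_\sigma$ commute, and hence so do $L_0$ and $L_1$. A visitor who sees version $i$ at exposure $y=(y_0,y_1)$ therefore has expected reward
\[
\Phi_i(y)=(e^{y_0L_0+y_1L_1}g_i)(x^\circ).
\]
Each $L_i$ maps a function of one coordinate to a function of the same coordinate, and multiplies its norm by at most $2\Lambda$. The function $g_i$ is a convex combination of such functions of norm at most $1$.

Let $N=2^m\in[6d_n,12d_n)$ and $\mathcal T=\{y\in[0,1]^2:y_0+y_1\le1\}$. For $y\in\mathcal T$ the operator $y_0L_0+y_1L_1$ generates a contraction semigroup. By Taylor's formula, $\Phi_i$ differs on $\mathcal T$ from a polynomial of total degree less than $N$ by at most
\begin{equation}\label{eq:taylor}
\frac{(2\Lambda)^N}{N!}\le\Big(\frac{2e\Lambda}N\Big)^N\le\Big(\frac\Lambda{d_n}\Big)^{d_n}\le\frac1n .
\end{equation}

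Consider the window averages
\[
A_0(y)=\frac1h\int_0^h\Phi_0(y_0-s,y_1)\,ds,\qquad A_1(y)=\frac1h\int_0^h\Phi_1(y_0,y_1+s)\,ds .
\]
Since $1/h$ is an integer,
\begin{equation}\label{eq:theta}
\theta_0=h\sum_{l=1}^{1/h}A_0(lh,0),\qquad\theta_1=h\sum_{l=0}^{1/h-1}A_1(0,lh).
\end{equation}
Suppose that the Cantor schedule reaches $y(u,v)$ at time $t$. It shows version~0 during $(t-h,t)$ and version~1 during $(t,t+h)$. Hence
\[
\frac{R(t)-R(t-h)}{nh}\qquad\text{and}\qquad\frac{R(t+h)-R(t)}{nh}
\]
are unbiased estimates of $A_0(y(u,v))$ and $A_1(y(u,v))$. By Lemma~\ref{lem:var} and $1/h\le2N^3$, their standard deviations are at most $4N^3e^\lambda n^{-1/2}$.

The map $(u,v)\mapsto y(u,v)$ extends to an affine bijection of the plane, with inverse
\[
u=2(y_1-y_0+h),\qquad v=6(y_0-h)-4y_1 .
\]
On $\mathcal T$ we have $|u|,|v|\le6$. All the windows above lie in $\mathcal T$. So, by \eqref{eq:taylor}, there is a polynomial in $(u,v)$ of total degree less than $N$ which is within $1/n$ of $A_i$ both at the observation points and at the points in \eqref{eq:theta}.

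For a node of $\cK_m$, exactly $2^{m-l}$ other nodes first differ from it in digit $l$, and they are at distance at least $\frac34\,5^{-l}$. The product of its distances to the other nodes is therefore at least
\[
\big(\tfrac34\big)^N5^{-\sum_ll2^{m-l}}\ge\big(\tfrac3{100}\big)^N .
\]
On $[-6,6]$, the absolute values of the Lagrange polynomials of $\cK_m$ thus add up to at most $N(700/3)^N\le500^N$.

Interpolate the estimates of $A_i$ on $\cK_m\times\cK_m$ by a polynomial of degree less than $N$ in each variable, and insert it into \eqref{eq:theta}. The resulting estimator of $\theta_i$ has root mean squared error at most
\[
\frac{1+500^{2N}}n+500^{2N}\cdot4N^3e^\lambda n^{-1/2}\le e^{Cd_n}n^{-1/2},
\]
where we used $\lambda\le2d_n/\kappa$. Now apply \eqref{eq:test}.\qed

\subsection{Planting an effect}

For the lower bounds we verify (A4) with $\kappa=1$, which implies it for every $\kappa\le1$. A \emph{skeleton} is a finitely supported measure $\nu$ of mass at most $\frac14$ on types with $|D_\sigma|\le3$ and $r_\sigma\equiv1$. Such visitors buy a good in unlimited supply whenever they take no scarce one. We call $n\nu(\sigma)$ the \emph{rate} of $\sigma$. A \emph{request} for good $j$ is the skeleton type with $D_\sigma=\{j\}$ that takes one copy of $j$ if there is one. The \emph{outcome} of a visit is the pair of basket and reward. Put $\eta_d=e^{-2d}/8$, and note that $\eta_1^2<1/3000$.

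\begin{lemma}\label{lem:plant}
Let $\nu$ be a skeleton. Let $q_0(x),q_1(x)$ be the fractions of sold-out goods in two groups of $K$ goods each, which may coincide. Let $P$ be a polynomial of degree at most $d$ whose coefficients have absolute sum at most $1$, and put $f=\eta_dP(q_0,q_1)$. By adding types with $T_\sigma=\mathrm{id}$ and $|D_\sigma|\le d$, one can complete $\nu$ to a law $\nu^f$ with the following properties, where $\nu^0$ denotes the case $P=0$.
\begin{itemize}
\item[(i)] The first expression in (A4) exceeds its value for $\nu$ by at most $n/(8K)$. The second is at most $10$.
\item[(ii)] At stock $x$ the mean reward is $\frac12+f(x)$.
\item[(iii)] At stock $x$ the Kullback--Leibler divergence of the outcome law under $\nu^0$ from that under $\nu^f$ is at most $11f(x)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\1_S$ indicate that all goods in $S$ are sold out. A monomial of degree $k\le d$ in $q_0,q_1$ is an average of such indicators over $k$-tuples of goods. A given good occurs in at most a fraction $d/K$ of these tuples. Hence $f=\sum_Sa_S\1_S$ with $|S|\le d$,
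\[
\sum_S|a_S|e^{|S|}\le\eta_de^d\le\tfrac18\qquad\text{and}\qquad n\sum_{S\ni j}|a_S|e^{|S|}\le\frac{n\eta_dde^d}K\le\frac n{8K}.
\]
For each $S$ add a type of mass $|a_S|$ with $D_\sigma=S$. Its reward is $\1_S$ if $a_S>0$ and $1-\1_S$ if $a_S<0$. Next add a type with $D_\sigma=\emptyset$, reward $1$ and mass $\frac12-|\nu|-\sum_{a_S<0}|a_S|\ge\frac18$, where $|\nu|$ is the mass of $\nu$. Give the remaining mass $\frac12-\sum_{a_S>0}a_S$ to a type with $D_\sigma=\emptyset$ and reward $0$. Then (ii) holds, and so does (i), since $e^3/4+\frac18+1\le10$.

Outcomes with a nonempty basket have the same probabilities under $\nu^0$ and $\nu^f$. The two outcomes with an empty basket have probabilities that differ by $\pm f(x)$, and under $\nu^f$ these probabilities are at least $\frac18$ and $\frac38$. The Kullback--Leibler divergence is bounded by the chi-squared divergence, which is at most $(8+\frac83)f(x)^2$.
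\end{proof}

Given skeletons $\nu_0,\nu_1$, we compare the \emph{null market} $(\nu_0^0,\nu_1^0)$, in which $\Delta=0$, with the \emph{planted market} $(\nu_0^0,\nu_1^f)$, in which
\begin{equation}\label{eq:effect}
\Delta=\int_0^1\E_1f(X_t)\,dt .
\end{equation}
Suppose that a design shows version~1 only at times in a fixed set $B$. The stock is a function of the record. So the chain rule and Lemma~\ref{lem:plant}(iii) bound the divergence between the two laws of the record by
\begin{equation}\label{eq:KL}
\mathrm{KL}\le11n\int_B\E[f(X_t)^2]\,dt ,
\end{equation}
where the expectation is taken in the null market. By Pinsker's inequality, the total variation distance is at most $\sqrt{\mathrm{KL}/2}$. If this is less than $\frac12\le1-2\alpha$, the design cannot detect the difference \eqref{eq:effect}.

\subsection{Proofs of Theorems \ref{thm:split} and \ref{thm:alt}}

Take two disjoint groups of $K=\lfloor n/4\rfloor\ge n/8$ goods, with one copy of each good. Let $\nu_i$ request each good of group $i$ at rate $a_i\le1$. By Lemma~\ref{lem:plant}(i), all markets below have load at most $10$. If version~1 is used alone, then $q_0(X_t)=0$ and $\E_1q_1(X_t)=1-e^{-a_1t}$.

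\begin{proof}[Proof of Theorem \ref{thm:split}]
By symmetry assume $p\le\frac12$, and choose $a_0=p$ and $a_1=1-p\ge\frac12$. Under the fixed split, all $2K$ goods sell independently at the common rate $p(1-p)$. Hence, at every time,
\[
\E[(q_1-q_0)^2]\le\frac1{2K}\qquad\text{and}\qquad\E[(q_1-q_0)^4]\le\frac C{K^2}.
\]
For $P=(q_1-q_0)^2/4$, formula \eqref{eq:KL} gives $\mathrm{KL}\le C/n$, while \eqref{eq:effect} and Jensen's inequality give $\Delta\ge c$. This proves the first assertion. For $P=(q_1-q_0)/2$ both markets are simple, $\mathrm{KL}\le11\eta_1^2<\frac12$, and again $\Delta\ge c$. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alt}]
Take $a_0=a_1=1$ and put $\delta_n=(\log n)^{-1/2}$.

Suppose first that $\delta\le\delta_n$. The two exposures never differ by more than $\delta$, so $|\E q_1-\E q_0|\le\delta_n$ at all times. Let $d=\lceil2\log n/\log\log n\rceil$ and $P=((q_1-q_0)/2)^d$. By Hoeffding's inequality, $|q_1-q_0|>2\delta_n$ has probability at most $2e^{-K\delta_n^2}$. Thus
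\[
\E[P^2]\le\delta_n^{2d}+2e^{-K\delta_n^2}\le2n^{-2},
\]
and $\mathrm{KL}\le22/n$. Since $\int_0^1(1-e^{-t})\,dt=1/e$, Jensen's inequality gives $\Delta\ge\eta_d(2e)^{-d}\ge n^{-C/\log\log n}$.

Suppose next that $\delta>\delta_n$. There are at most $d=\lceil1/\delta\rceil\le\sqrt{\log n}+1$ blocks of version~1. During the $k$th of them, $Kq_0$ is binomial with success probability $b_k=1-e^{-k\delta}\ge\delta_n/2$. Let
\[
P=\prod_{k=1}^d\frac{b_k-q_0}2 .
\]
On the $k$th block we keep the $k$th factor and bound the others by $1$. This gives $\E[P^2]\le1/(16K)\le1/n$, so $\mathrm{KL}\le11\eta_1^2<\frac12$. On the other hand, $\Delta\ge\eta_d(\delta_n/4)^d\ge n^{-1/\log\log n}$ for $n\ge n_0$.

The last assertion of the theorem follows by combining these bounds with Theorem~\ref{thm:main}(a).
\end{proof}

\subsection{Lower bounds for arbitrary designs}

Any design gives one of the versions at most half of the visitors. An effect that appears only late in the season can be planted in that version.

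\begin{lemma}\label{lem:half}
Let $\nu$ and $f$ be as in Lemma~\ref{lem:plant}, and suppose that $\nu^0$ and $\nu^f$ satisfy the bounds in (A4). Let $X_t$ be the stock when all visitors follow $\nu^0$. If $n\ge n_0$ and
\begin{equation}\label{eq:small}
n\int_0^{3/5}\E[f(X_t)^2]\,dt\le\frac1{2500},
\end{equation}
then $\eps(\cM_n(\Lambda))\ge\int_0^1\E f(X_t)\,dt$. If all types are of the kind allowed in simple markets, the same bound holds for $\eps(\cS_n(\Lambda))$.
\end{lemma}

\begin{proof}
By \eqref{eq:KL}, the records on $[0,\frac35]$ under $\nu^0$ alone and under $\nu^f$ alone are within total variation distance $\frac1{20}$. Let $m=\lceil0.55n\rceil$. At least $m$ visitors arrive by time $\frac35$ with probability $1-o(1)$. So the laws of the first $m$ outcomes are within distance $\frac1{20}+o(1)$. Here and below, $o(1)$ depends only on $n$.

Take two disjoint copies of the goods, and let version $i$ follow $\nu^0$ on copy $i$. This market has $\Delta=0$. Since the versions use disjoint goods, we may generate in advance two independent infinite lists, where list $i$ contains the successive outcomes of version $i$. Any design reads initial segments of these lists.

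Fix a design and a test of level $\alpha$, and let $N_i$ be the number of visitors shown version $i$. We have $N_0+N_1\le2m$ with probability $1-o(1)$. Hence, for some $i$, the event
\[
E_i=\{\text{the test does not reject and }N_i\le m\}
\]
has probability at least $\frac38-o(1)$. This event is determined by the first $m$ entries of list $i$, the other list, the arrival times and the auxiliary randomness. Now replace $\nu^0$ by $\nu^f$ in version $i$. The probability of $E_i$ remains at least $\frac38-\frac1{20}-o(1)>\frac14\ge\alpha$. So the test has power less than $1-\alpha$ in a market with $|\Delta|=|\int_0^1\E f(X_t)\,dt|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
We build a cascade of stock-outs which is doubly exponentially unlikely to finish by time $\frac35$, but is likely to finish by time $\frac9{10}$. Put
\[
k=\big\lfloor\min\{\Lambda/5000,\ 11\log\log n\}\big\rfloor,\quad\beta=40k,\quad
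M=\Big\lfloor\frac n{2^{k+3}\beta}\Big\rfloor,\quad d=\lceil e^{-k/11}\log n\rceil .
\]
We choose $\Lambda_0$ and $n_0$ so that $k\ge20$. Since $2^k\le(\log n)^8$, we may also assume that $d\,2^{k+2}/M\le n^{-3/4}$.

\emph{The market.} The goods are the pairs $(l,j)$ with $0\le l\le k$ and $j\in\Z/(2^lM)\Z$, one copy of each. Each good in layer $0$ is requested at rate $k$. For $l\ge1$, the \emph{parents} of $(l,j)$ are $(l-1,j)$ and $(l-1,j+2^{l-1})$, with indices taken modulo $2^{l-1}M$. There is a type of rate $\beta$ which takes $(l,j)$ if it is in stock and both its parents are sold out, and which otherwise takes no scarce good. One may think of a good that is displayed only after two higher-ranked goods are gone.

This skeleton has mass at most $\beta2^{k+1}M/n\le\frac14$. Let $q$ be the sold-out fraction of the top layer, which has $K=2^kM\ge n/(16\beta)$ goods, and let $f=\eta_dq^d$. Each good is a parent of at most four others. By Lemma~\ref{lem:plant}(i), the load is at most $5e^3\beta+2\beta\le5000k\le\Lambda$.

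\emph{Before time $\frac35$.} The good $(k,j)$ can be sold only after its $2^k$ ancestors $(0,j),\dots,(0,j+2^k-1)$ in layer $0$. These are distinct and sell independently. They are all sold by time $\frac35$ with probability
\[
(1-e^{-3k/5})^{2^k}\le u:=\exp(-e^{k/11}),
\]
because $\log2-\frac35>\frac1{11}$.

The moment $\E[q(X_t)^{2d}]$ is the probability that $2d$ goods, drawn independently and uniformly from the top layer, are all sold. Call a draw \emph{fresh} if it shares no ancestor in layer $0$ with an earlier draw. Given the earlier draws, a draw fails to be fresh with probability at most $2d\cdot2^{k+1}/M\le n^{-3/4}$. Given all draws, the probability that they are sold by time $\frac35$ is at most $u$ to the power of the number of fresh draws. Therefore, for $t\le\frac35$,
\[
\E[q(X_t)^{2d}]\le(u+n^{-3/4})^{2d}\le4^d\max\{u^{2d},n^{-3d/2}\}\le4^dn^{-3/2}.
\]
Thus $\E[f(X_t)^2]\le n^{-3/2}$, and \eqref{eq:small} holds for $n\ge n_0$.

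\emph{After time $\frac9{10}$.} Fix a good in the top layer. The probability that one of its ancestors in layer $0$ is unsold at time $\frac45$ is at most $2^ke^{-4k/5}\le e^{-k/10}$. Once both parents of a good are sold, it waits an exponential time of rate $\beta$, independent of the lower layers. The sale time of the top good is therefore at most the last sale time of its ancestors in layer $0$, plus the maximum over its $2^k$ ancestral lines of a sum of $k$ independent waiting times. By Markov's inequality with exponent $\beta/2$, each such sum exceeds $\frac1{10}$ with probability at most $2^ke^{-\beta/20}$. Hence, for $t\ge\frac9{10}$,
\[
\E q(X_t)\ge1-e^{-k/10}-4^ke^{-2k}\ge\tfrac12 .
\]

Jensen's inequality and Lemma~\ref{lem:half} now give
\[
\eps(\cM_n(\Lambda))\ge\tfrac1{10}\eta_d2^{-d}\ge\tfrac1{80}e^{-3d}.
\]
If $\Lambda/5000\ge11\log\log n$, then $d\le2$. Otherwise $k>\Lambda/5000-1$, and $3d\le3+e^{-c\Lambda}\log n$ with $c=10^{-5}$, provided that $\Lambda_0$ is large enough. The claim follows in both cases.
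\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:simple}]
Let $a=\min\{\Lambda/4,\sqrt n/8\}\ge1$, and let $s\ge0.8a$ be an integer, to be chosen below. Take $K=\lfloor n/(4a)\rfloor\ge n/(8a)$ goods with $s$ copies each, and request each good at rate $a$. At time $t$ the goods are sold out independently, each with the probability $p(t)$ that a Poisson variable of mean $at$ is at least $s$. Let $q$ be the sold-out fraction, and put
\[
p_*=p(\tfrac35),\qquad\gamma=\min\Big\{1,\frac1{\sqrt n\,p_*}\Big\},\qquad f=\eta_1\gamma q .
\]
All types are of the kind allowed in simple markets, and the load is at most $\max\{(e+1)a,10\}\le\Lambda$. Since $n/K\le\sqrt n$,
\[
n\int_0^{3/5}\E[f(X_t)^2]\,dt\le\tfrac35\eta_1^2\gamma^2\big(np_*^2+\sqrt n\,p_*\big)\le\tfrac65\eta_1^2\le\tfrac1{2500}.
\]
A termwise comparison of Poisson probabilities gives $p(\frac9{10})/p_*\ge e^{-0.3a}(\frac32)^s\ge e^{0.03s}$. By Lemma~\ref{lem:half},
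\begin{equation}\label{eq:simplelower}
\eps(\cS_n(\Lambda))\ge\tfrac1{10}\eta_1\gamma\,p(\tfrac9{10})\ge c\min\big\{p(\tfrac9{10}),\ n^{-1/2}e^{0.03s}\big\}.
\end{equation}

If $d_n\le10\Lambda$, take $s=\lceil0.8a\rceil$. Then $p(\frac9{10})\ge c$ uniformly in $a\ge1$, since this probability is bounded below for bounded $a$ and tends to $1$ as $a\to\infty$. Also $e^{0.03s}\ge\min\{e^{0.006\Lambda},\sqrt n\}$ for $n\ge n_0$. So \eqref{eq:simplelower} gives the claim.

If $d_n>10\Lambda$, put $d'=d_n-1\ge9\Lambda$. The minimality of $d_n$ gives $(d'/\Lambda)^{d'}<n$. Hence $d'<\log n$ and $a=\Lambda/4\le\frac1{36}\log n$. Take $s=\lfloor d'/5\rfloor\ge d_n/6\ge a$. Then
\[
p(\tfrac9{10})\ge e^{-a}\Big(\frac{0.9a}s\Big)^s\ge e^{-a}\Big(\frac\Lambda{d'}\Big)^{d'/5}\ge n^{-1/4}\ge n^{-1/2}e^{0.03s},
\]
and \eqref{eq:simplelower} again gives the claim.
\end{proof}

\section{Conclusions}

For time-homogeneous visitors and bounded load, the sales of a single season on a shared stock suffice to compare two versions consistently. No goods need to be hidden, and neither the choice model nor the pattern of competition between visitors needs to be known. The fixed traffic split, however, must be given up. The largest load for which some assignment of visitors gives uniform consistency has order $\log\log n$ in general markets and order $\log n$ in simple ones.

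These results concern the information in the sales record. We have not optimized the constants, and the estimators as written would need impractically large samples. They also rely on the time-homogeneity in (A3). Our lower bounds do not cover designs that hide goods, or data on attempted purchases.

Two questions remain open. For fixed large $\Lambda$, Theorem~\ref{thm:main} places $\eps(\cM_n(\Lambda))$ between a negative power of $n$ and $n^{-c(\Lambda)/\log\log n}$. Theorem~\ref{thm:alt} closes this gap for alternating designs, but we do not know whether another design attains a polynomial rate. Furthermore, the cascade in the proof of Theorem~\ref{thm:main}(b) uses display rules that react to the stock. If every visitor simply buys the first available good on a ranked list, the threshold may be higher.

\begin{thebibliography}{99}

\bibitem{BMM} D.~Bohle, A.~Marynych and M.~Meiners. A fundamental problem of hypothesis testing with finite inventory in e-commerce. arXiv:2006.05786.

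\bibitem{BSZ} I.~Bojinov, D.~Simchi-Levi and J.~Zhao. Design and analysis of switchback experiments. \emph{Management Sci.} 69 (2023), 3759--3777.

\bibitem{BHOT} N.~Boull\'e, D.~Halikias, S.~E.~Otto and A.~Townsend. One-shot identification of analytic systems. arXiv:2611.30470.

\bibitem{CS} S.~Chawla and V.~Syrgkanis. The double diagonal estimator: reducing bias in two-sided marketplace experiments. arXiv:2610.41294.

\bibitem{CCM} L.~Chen, M.~C.~Cohen and S.~Miao. A/B testing under product stockouts. SSRN 5256420, 2025.

\bibitem{CEY} M.~Cortez, M.~Eichhorn and C.~L.~Yu. Staggered rollout designs enable causal inference under interference without network knowledge. arXiv:2205.14552.

\bibitem{DT} L.~Demanet and A.~Townsend. Stable extrapolation of analytic functions. \emph{Found. Comput. Math.} 19 (2019), 297--331.

\bibitem{DF} K.~Diederich and J.~E.~Forn\ae ss. A smooth curve in $\mathbb C^2$ which is not a pluripolar set. \emph{Duke Math. J.} 49 (1982), 931--936.

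\bibitem{ET} B.~Efron and R.~Thisted. Estimating the number of unseen species: how many words did Shakespeare know? \emph{Biometrika} 63 (1976), 435--447.

\bibitem{FLPZ} V.~Farias, A.~Li, T.~Peng and A.~Zheng. Markovian interference in experiments. \emph{Adv. Neural Inf. Process. Syst.} 35 (2022), 535--549.

\bibitem{GT} I.~J.~Good and G.~H.~Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika} 43 (1956), 45--63.

\bibitem{HW} Y.~Hu and S.~Wager. Switchback experiments under geometric mixing. arXiv:2209.00197.

\bibitem{JLLW} R.~Johari, H.~Li, I.~Liskovich and G.~Y.~Weintraub. Experimental design in two-sided platforms: an analysis of bias. arXiv:2002.05670.

\bibitem{JLMW} R.~Johari, H.~Li, A.~Murthy and G.~Y.~Weintraub. When does interference matter? Decision-making in platform experiments. arXiv:2410.06580.

\bibitem{JM} R.~Johari and A.~Murthy. One-sided randomization in two-sided platform experiments: which side should be randomized? arXiv:2611.16406.

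\bibitem{JPX} R.~Johari, T.~Peng and W.~Xing. Estimation of treatment effects under nonstationarity via the truncated policy gradient estimator. arXiv:2506.05308.

\bibitem{Li} T.~M.~Liggett. \emph{Interacting Particle Systems}. Springer, 1985.

\bibitem{LMK} M.~Liu, J.~Mao and K.~Kang. Trustworthy and powerful online marketplace experimentation with budget-split design. In \emph{Proc. 27th ACM SIGKDD Conference}, 2021.

\bibitem{RVZ} A.~Raghunathan, G.~Valiant and J.~Zou. Estimating the unseen from multiple populations. arXiv:1707.03854.

\bibitem{Ro} D.~W.~Robinson. Statistical mechanics of quantum spin systems.~II. \emph{Comm. Math. Phys.} 7 (1968), 337--348.

\bibitem{SW} E.~D.~Sontag and Y.~Wang. Uniformly universal inputs. In \emph{Analysis and Design of Nonlinear Control Systems}, Springer, 2008.

\bibitem{SWM} E.~D.~Sontag, Y.~Wang and A.~Megretski. Input classes for identifiability of bilinear systems. \emph{IEEE Trans. Automat. Control} 54 (2009), 195--207.

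\bibitem{Su} H.~J.~Sussmann. Single-input observability of continuous-time systems. \emph{Math. Systems Theory} 12 (1979), 371--393.

\bibitem{Tr} L.~N.~Trefethen. Quantifying the ill-conditioning of analytic continuation. \emph{BIT} 60 (2020), 901--915.

\end{thebibliography}
\end{document}
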